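# Universality and undecidability in the mean-field training of mixtures of quantum experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a large mixture of experts trained by gradient flow predicts at the end of training. For every polynomial differential equation with a suitably bounded open set of orbits, we construct a quantum expert and a finite training set with the following property. Starting from the uniform initialization, the mean-field loss tends to zero while the test predictions converge to an exact orbit of the equation, run in time $\log\log t$. The fully trained mixtures of $N$ experts trace the same orbit as a function of $\log\log N$. As a consequence, no algorithm computes the label that the trained infinite mixture assigns to a test input, even when the limits in $t$ and $N$ exist and commute.

## 1. Introduction

A quantum neural network outputs the expectation value of an observable on the state prepared by a parametric circuit. Its training is best understood when the network is very large. In the lazy regime the trained model becomes a Gaussian process [9], whose mean at the end of training has a closed expression in terms of the neural tangent kernel. For circuits made of Clifford gates and Pauli rotations, this mean can be estimated efficiently on a classical computer [16].

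Melchor Hernandez, Pastorello and De Palma [15] introduced a regime that is not lazy. They train the mixture of experts
$$F(\Theta,x)=\frac1N\sum_{i=1}^N f(\theta^i,x),\qquad \theta^i\in\mathbb T^d,$$
by gradient flow on a quadratic loss $\mathcal L$. They prove that, on bounded time intervals, the empirical measure of the parameters converges to the solution $\mu_t$ of a continuity equation. The fluctuations around this limit are studied in [14].

Quantum experts are trigonometric polynomials on a compact space. By the theorem of Łojasiewicz [13], every finite mixture therefore has a well-defined fully trained state $\Theta^N_\infty$. We ask what replaces the kernel formula in this regime. *Which laws govern the predictions of a large mixture after long training, and can their limit be computed from the circuit and the data?* A simple answer might be expected, since the loss decreases and is a convex function of finitely many moments of $\mu_t$.

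Most long-time results for mean-field flows give conditions for regular behavior. Chizat and Bach [3] prove, for suitably homogeneous networks, that the limit is optimal if it exists. Ref. [4] proves convergence for analytic energies with diffusion. Ref. [10] proves time-uniform weak propagation of chaos when the loss decays faster than $t^{-2}$. The closest work to ours is by Park and Pego [17]. They exhibit a nonlocal gradient flow with cubic nonlinearity that converges for finitely many particles, but fails to converge for specially designed initial data. Here the initial law is uniform, the flow globally minimizes a convex loss, and the late dynamics can be prescribed.

### 1.1. Our results

Formal statements are given in Theorems 3.1, 4.1 and 5.1.

**Theorem 1.1 (informal).** *Let $X$ be a polynomial vector field on $\mathbb R^k$, and let $U$ be a ball whose forward orbits stay in a compact subset of $(-1,1)^k$. There are a quantum expert, $k+3$ training examples, test inputs $x_1^*,\dots,x_k^*$, an orbit $\zeta$ of $X$ starting in $U$, and constants $c>0,c_1,c_2$ such that $\mathcal L(\mu_t)\to0$ and*
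$$F(\mu_t,x_j^*)-\zeta_j(c\log\log t+c_1)\to0,\qquad F(\Theta_\infty^N,x_j^*)-\zeta_j(c\log\log N+c_2)\to0\ \text{ in probability}.$$
*Moreover, from any Turing machine one can compute a quantum expert and data for which both predictions on one test input converge to $1/2$ if the machine halts, and to $-1/2$ otherwise.*

For instance, the predictions can follow an orbit of a rescaled Lorenz system. Taking a rotation for $X$ shows that the time-uniform Wasserstein bound asked for in [15] cannot hold for all experts. The loss in our examples can be made $O(t^{-a})$ for any $a<1$. This exponent is optimal, since a rate $a>1$ forces $\mu_t$ to converge (Proposition 2.1).

The mechanism is the following. Some experts start near degenerate critical points and leave them very slowly. These rare experts determine the residuals, and the residuals determine how fast they leave. The feedback closes into a finite-dimensional equation whose Taylor coefficients we can choose. All the other experts display its state through a parameter that is almost invisible to the training set.

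Several ingredients have precedents. Embedding arbitrary dynamics in a restricted class of equations follows the tradition of Smale [19] and Tao [20]. Our reduced equation resembles a recurrent network [8], and Lemma 3.1 is a finite version of the ridge-function argument of [12]. Polynomial differential equations are known to simulate Turing machines [11, 2], and stochastic gradient descent on designed networks can emulate learning algorithms [1]. Section 4 uses Richardson's encoding of integers by trigonometric functions [18].

Section 2 fixes the notation. Section 3 proves universality for general experts, and Section 4 deduces undecidability. Section 5 realizes the experts by quantum circuits, and Section 6 lists open problems.

## 2. Preliminaries and notation

### 2.1. Training data and gradient flow

Let $\mathbb T^d$ be the torus of period $2\pi$, let $\mu_0$ be its uniform law, and let $\mathcal X$ be a finite set of inputs. We call an expert $f:\mathbb T^d\times\mathcal X\to[-1,1]$ *trigonometric* if each $f(\cdot,x)$ is a polynomial in $\cos\theta_1,\dots,\cos\theta_d$. Such experts satisfy Assumption A1 of [15]. For a training set $\{(x^{(j)},y^{(j)})\}_{j=1}^n$ and a probability measure $\nu$, put
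$$F(\nu,x)=\int f(\theta,x)\,d\nu(\theta),\qquad \mathcal L(\nu)=\frac12\sum_{j}\big(F(\nu,x^{(j)})-y^{(j)}\big)^2 .$$
Every initial law $\nu$ determines a unique solution of
$$\dot\theta_t=-\sum_{j}\big(F(\nu_t,x^{(j)})-y^{(j)}\big)\nabla f(\theta_t,x^{(j)}),\qquad \nu_t=\operatorname{Law}(\theta_t), \tag{2.1}$$
see [15]. We call its trajectories *particles*. The choice $\nu=\mu_0$ gives the mean-field limit $\mu_t$. The empirical measure of $N$ independent uniform points gives the trained mixture $\Theta^N_t$.

For the Wasserstein distance $\mathcal W_1$ we use Dobrushin's estimate [6] and the sampling bound of [7]:
$$\mathcal W_1(\nu_t,\mu_t)\le e^{Ct}\,\mathcal W_1(\nu,\mu_0),\qquad \mathbb E\,\mathcal W_1(\nu,\mu_0)\le CN^{-1/d}\quad(\nu\text{ empirical},\ d\ge3). \tag{2.2}$$

### 2.2. Cases in which the training converges

The following facts are standard.

**Proposition 2.1.** *For a trigonometric expert, $\Theta_t^N$ has a limit $\Theta^N_\infty$ for every $N$ and every initial condition. If $\mathcal L(\mu_t)=O(t^{-a})$ with $a>1$, then $\mu_t$ converges.*

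*Proof.* The first claim is the theorem of [13] that bounded gradient trajectories of real-analytic functions converge. For the second, $\frac{d}{dt}\mathcal L(\mu_t)=-\mathbb E|\dot\theta_t|^2$. Hence the expected length of a trajectory during $[t,2t]$ is at most $\sqrt{t\mathcal L(\mu_t)}$, which is summable over dyadic $t$. ∎

### 2.3. Empirical distribution functions

**Lemma 2.1.** *Let $G_N$ be the empirical distribution function of $N$ independent uniform points of $[0,1]$. For each $\epsilon>0$ there is $C$, independent of $N$, such that with probability at least $1-\epsilon$, for all $x\in(0,1]$,*
$$G_N(x)\le Cx,\qquad G_N(x)\ge x/C\ \text{ if }G_N(x)>0,\qquad |G_N(x)-x|\le Cx(Nx)^{-1/3}.$$

*Proof.* The order statistics can be written as $U_{(i)}=\Gamma_i/\Gamma_{N+1}$, where $\Gamma_i$ are the partial sums of independent standard exponential variables. The suprema over $i\geq1$ of $\Gamma_i/i$, $i/\Gamma_i$ and $|\Gamma_i-i|/i^{2/3}$ are almost surely finite. Outside an event of probability $\epsilon$, we therefore have $NU_{(i)}\asymp i$ and $NU_{(i)}=i+O(i^{2/3})$, uniformly for $i\le N+1$. The claims follow because $NG_N=i$ on $[U_{(i)},U_{(i+1)})$. ∎

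## 3. Universality for general experts

**Assumption 1.** *$X$ is a polynomial vector field on $\mathbb R^k$, and $U$ is the open ball with center $z^\circ$ and radius $\varrho>0$. Every orbit of $X$ starting in $U$ stays in $[-1+\varrho,1-\varrho]^k$ for all positive times.*

### 3.1. The expert

Fix an integer $p\ge4$ and set
$$\sigma=\frac1{2p-2},\quad \eta=\frac\sigma3,\quad D=2p-6,\quad m=2p-4,\quad \gamma=D\sigma,\quad \gamma_*=\gamma+\sigma .$$
Then $\sigma\le1/6$ and $m\sigma=\gamma_*+\sigma=1-2\sigma$.

Let $L\geq1$ be a Lipschitz constant of $X$ on $[-1,1]^k$. Fix a rational $c>0$ with $c(L+1)\le\eta/8$, and an integer $\ell\ge\max(1,\deg X)$. For $\xi=(\xi_0,\dots,\xi_k)$ define the homogeneous polynomial field
$$G(\xi)=-\frac{\xi_0^\ell}{\ell}\,\xi+c\,\xi_0^{\ell+1}\big(0,X(\xi_1/\xi_0,\dots,\xi_k/\xi_0)\big).$$

**Lemma 3.1.** *There are $\alpha_i,\beta_i\in\mathbb R^{k+1}$, $i=1,\dots,I$, with $|\alpha_i|\le1/4$, such that the functions*
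$$\Sigma(\xi)=\sum_i(1+\alpha_i\cdot\xi)^{-\gamma},\qquad H(\xi)=\frac1{\Sigma(\xi)}\sum_i\beta_i(1+\alpha_i\cdot\xi)^{-\gamma}$$
*satisfy $H(\xi)=\xi+G(\xi)+O(|\xi|^{2\ell+1})$ near $0$. The vectors can be taken rational if $X$ has rational coefficients.*

*Proof.* Let the $\alpha_i$ form a rational grid on which no nonzero polynomial of degree at most $2\ell$ vanishes identically. The Taylor coefficient of the monomial $\xi^{\mathbf n}$ in $(1+\alpha\cdot\xi)^{-\gamma}$ is a nonzero rational multiple of $\alpha^{\mathbf n}$. Hence the Taylor polynomials of order $2\ell$ of the functions $(1+\alpha_i\cdot\xi)^{-\gamma}$ span all polynomials of degree at most $2\ell$. Choose the $\beta_i$ to match the Taylor polynomial of $\Sigma(\xi)(\xi+G(\xi))$. ∎

Fix a positive rational $\delta_0\le1/4$ such that $|H(\xi)|\le1/2$ for $|\xi|\le\delta_0$. Fix a positive rational $\varepsilon\le1/2$ such that $\varepsilon^2|\beta_i|\le1/4$ for all $i$. A small rational $\delta_1\le\delta_0/(4\sqrt{k+1})$ and a large integer $J$ will be chosen in Proposition 3.2. Put $\xi^\circ=\delta_1(1,z^\circ)$.

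For an angle $\theta$, write $v=\sin^2(\theta/2)$ and $\lambda=\log\frac v{1-v}$. The angles of the expert are divided into the following disjoint groups.

- There are $I$ *reservoirs* of $D$ angles each. Let $s_i$ be the mean of $v$ over the $i$-th reservoir.
- There is one *fuse* of $D+1$ angles. Let $s_*$ be the mean of $v$ over it.
- There are $J$ *starter* angles. Let $\mathsf b$ be the sum of $1-v$ over them.
- There are $k$ *dials* of two angles each. For the $j$-th dial, let $u_j$ be the value of $v$ at the first angle, and let $\chi_j$ be the cosine of the second.

The reservoirs generate the dynamics, the starter sets its initial condition, and the dials display it. The fuse keeps the dials mobile, and it runs out when $N$ is finite.

Let $g(s)=1-s^p$ and $h(s)=1-s^{p+1}$, and let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. The $k+3$ training functions are $f_{\rm c}$, $f_*$ and the components of $\mathbf f$:
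$$
\begin{aligned}
f_{\rm c}&=\sum_i g(s_i)+g(s_*)+\mathsf b+3\sum_j u_j^{m+1},\qquad\qquad f_*=h(s_*)-\sum_j u_j^m,\\
\mathbf f&=\frac1\varepsilon\sum_i\alpha_i\,(g-h)(s_i)+\varepsilon\Big[\sum_i\beta_ih(s_i)+\xi^\circ\mathsf b+\sum_ju_j^{m+1}\big(\tfrac12\chi_j^2e_0-\chi_je_j\big)\Big].
\end{aligned}\tag{3.1}
$$
All labels are zero, and the test functions are $f(\theta,x_j^*)=\chi_j$.

To obtain $|f|\le1$ and any prescribed labels in $(-1,1)$, multiply (3.1) by a small rational $\iota>0$ and add the labels. This only rescales time by $\iota^2$, so we work with (3.1).

### 3.2. The motion of a single particle

The initial law will be uniform or empirical. Let $\langle\cdot\rangle$ denote the average over the particles at the current time, and set
$$r=\langle f_{\rm c}\rangle,\qquad \rho=\frac{\langle\mathbf f\rangle}{\varepsilon r},\qquad w=\frac{\langle f_*\rangle}{r},\qquad B=\langle\mathsf b\rangle .$$
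Since $r\ge B>0$, we may use $q=\int_0^tr\,dt$ as time. Primes denote derivatives in $q$. Equation (2.1) becomes $\theta'=-\nabla(f_{\rm c}+\varepsilon\rho\cdot\mathbf f+wf_*)$. The state of the reduced system is
$$\xi(q)=\frac1q\int_0^q\rho,\qquad\text{so that}\qquad q\,\xi'=\rho-\xi .$$

From $g\le h\le2g$ we get $|\mathbf f|\le f_{\rm c}/\varepsilon$. Hence $\varepsilon^2|\rho|\le1$ at all times.

If a potential $V$ depends on an angle through $v$, then $\theta'=-\partial_\theta V$ reads $\lambda'=-\partial_vV$. Thus every angle of a reservoir or of the fuse satisfies
$$\lambda'=\frac{s^{p-1}}{\bar D}\big[p(1+a)+(p+1)(\tilde a-a)s\big].\tag{3.2}$$
Here $(\bar D,a,\tilde a)$ is $(D,\alpha_i\cdot\rho,\varepsilon^2\beta_i\cdot\rho)$ for the $i$-th reservoir, and $(D+1,0,w)$ for the fuse. The $j$-th dial satisfies
$$u'=u^m(1-u)\big(mw-(m+1)Eu\big),\qquad \chi'=-\varepsilon^2(1-\chi^2)u^{m+1}(\rho_0\chi-\rho_j),\tag{3.3}$$
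where $E=3+\varepsilon^2(\frac12\rho_0\chi^2-\rho_j\chi)\in[1,5]$.

The starter angles satisfy $\lambda'=1+\varepsilon^2\xi^\circ\cdot\rho\in[\frac34,\frac54]$. In particular $r\ge e^{-5q/4}B(0)$, so $q\to\infty$ as $t\to\infty$.

For a reservoir or the fuse, define the *escape parameter* $Z=\frac{\bar D}{p(p-1)}s(0)^{1-p}$. We denote it by $Z_i$ or $Z_*$, respectively.

**Lemma 3.2.** *Suppose $|a|,|\tilde a|\le1/4$ on $[0,q]$, and put $A=\int_0^q(1+a)$ and $\delta=q^{-\sigma}$. There is $C$, depending only on $p$, such that for $q\ge C$:*

1. *if $Z\ge(1+C\delta)A$, then $s(q)\le\delta$;*
2. *if $Z\le(1-C\delta)A$ and $\lambda(0)\ge-q^\sigma$ for all angles of the group, then $1-s(q)\le e^{-q^\sigma}$.*

*Proof.* The bracket in (3.2) is affine in $s$ and is at least $p/2$ at $s=0$ and $s=1$. Hence $\lambda'\ge ps^{p-1}/(2\bar D)$, and $s$ is nondecreasing.

While $s\le\delta$, every $v$ in the group is at most $\bar D\delta$. Therefore $s'=\frac p{\bar D}s^p(1+a)(1+O(\delta))$, that is,
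$$\Big(\tfrac{\bar D}{p(p-1)}s^{1-p}\Big)'=-(1+a)(1+O(\delta)).$$
The differentiated quantity starts at $Z$, and it is $O(q^{1/2})=O(\delta A)$ when $s=\delta$. This proves 1.

In case 2, the same identity shows that $s\ge\delta$ from time $(1-\delta)q$ on. Hence every angle satisfies $\lambda(q)\ge-q^\sigma+\frac p{2\bar D}q^{1/2-\sigma}\ge q^\sigma$. Finally, $1-v\le e^{-\lambda}$. ∎

**Lemma 3.3.** *Suppose $|w(\tilde q)|\le\min(\frac14,\Gamma\tilde q^{-\sigma})$ for $0<\tilde q\le q$, where $q$ is large in terms of $\Gamma$ and $p$. If the first angle of a dial has $\lambda(0)\le q^\sigma$, then $u(q)\le\bar u:=4\Gamma q^{-\sigma}$.*

*Proof.* By (3.3), $\lambda'=u^{m-1}(mw-(m+1)Eu)$. This is negative for $u\ge1/2$, so $\lambda\le q^\sigma$ throughout.

On $[q/2,q]$ we have $w\le\bar u/2$, so $\lambda'\le-\bar u^m$ whenever $u\ge\bar u$. Thus $u$ cannot cross $\bar u$ upwards. If it stayed above $\bar u$, then $\lambda(q)\le q^\sigma-\frac12(4\Gamma)^mq^{2\sigma}$. For large $q$ this contradicts $u(q)\ge\bar u$. ∎

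### 3.3. The reduced equation

Under $\mu_0$, the probability that $s\le x$ is a constant times $x^{\bar D/2}(1+O(x))$. Hence there is $c_0>0$ such that, for $R\ge1$,
$$\mu_0(Z_i\ge R)=c_0R^{-\gamma}\big(1+O(R^{-2\sigma})\big),\qquad \mu_0(Z_*\ge R)\asymp R^{-\gamma_*}.$$
Also $\mu_0(|\lambda|\ge R)\le2e^{-R/2}$, because $\tan(\theta/2)$ has the Cauchy law.

**Definition 3.1.** An initial law $\nu$ is *$(Q,\Lambda)$-regular* if:

- (R1) $|R^\gamma\nu(Z_i\ge R)-c_0|\le\Lambda R^{-\eta}$ for all $i$ and $1\le R\le6Q$;
- (R2) $\nu(Z_*\ge R)\le\Lambda R^{-\gamma_*}$ for $R\ge1$, and $\nu(Z_*\ge R)\ge\Lambda^{-1}R^{-\gamma_*}$ for $1\le R\le Q$;
- (R3) $\nu(|\lambda|\ge R)\le\Lambda e^{-R/2}$ for every angle and every $R\geq0$.

Thus $\mu_0$ is $(\infty,\Lambda_0)$-regular, with $\Lambda_0$ depending only on $p$. Put $\Gamma=5\Lambda/c_0$ and consider the bounds
$$|\rho(q)|<1,\qquad |w(q)|<\min(\tfrac14,\Gamma q^{-\sigma}).\tag{3.4}$$

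**Proposition 3.1.** *For each $\Lambda$ there is $q_0$ with the following property. Let $\nu$ be $(Q,\Lambda)$-regular, let (3.4) hold on $(0,q_0]$, and let $|\xi|\le\delta_0$ on $(0,\bar q]$, where $\bar q\le4Q$. Then on $[q_0,\bar q]$ the bounds (3.4) hold, and*
$$r=B+c_0q^{-\gamma}\big(\Sigma(\xi)+O(q^{-\eta})\big),\qquad \rho=H(\xi)+O(q^{-\eta}+Bq^\gamma).\tag{3.5}$$
*If also $q\le Q/2$, then $\langle f_*\rangle\ge q^{-\gamma_*}/(2\Lambda)$. Neither $q_0$ nor the implied constants depend on $\delta_1$, $J$ or $Q$.*

*Proof.* Suppose that (3.4) holds on $(0,q)$, with $q_0\le q\le\bar q$. For the $i$-th reservoir, Lemma 3.2 applies with $A=q(1+\alpha_i\cdot\xi)\le5Q$. Together with (R1) and (R3), it shows that both $\langle g(s_i)\rangle$ and $\langle h(s_i)\rangle$ equal
$$c_0q^{-\gamma}\big((1+\alpha_i\cdot\xi)^{-\gamma}+O(q^{-\eta})\big).$$

For the fuse, $A=q$. By (R2), $\langle g(s_*)\rangle\le\langle h(s_*)\rangle\le\frac32\Lambda q^{-\gamma_*}$. If $q\le Q/2$, we also have $\langle h(s_*)\rangle\ge\frac2{3\Lambda}q^{-\gamma_*}$. For the dials, Lemma 3.3 and (R3) give $\langle u_j^m\rangle=O(q^{-\gamma_*-\sigma})$.

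Inserting these estimates in (3.1) gives the formula for $r$ and the lower bound on $\langle f_*\rangle$. It also gives $|w|\le4\Lambda q^{-\sigma}/c_0$, since $\Sigma\ge4/5$. Moreover,
$$\rho=\frac Br\,\xi^\circ+\Big(1-\frac Br\Big)\big(H(\xi)+O(q^{-\eta})\big).$$
This proves (3.5) and $|\rho|\le3/4$. Hence (3.4) holds at $q$, and by continuity it never fails on $[q_0,\bar q]$. ∎

We now pass to the coordinates
$$z=(\xi_1,\dots,\xi_k)/\xi_0,\qquad S=\xi_0^{-\ell},\qquad \tau=c\log S,$$
in the region
$$\xi_0>0,\qquad z\in(-1,1)^k,\qquad \tfrac12\delta_1^{-\ell}<S<3\log q .\tag{3.6}$$
In this region $|\xi|\le\delta_0/2$. By Lemma 3.1, $H(\xi)-\xi-G(\xi)$ is $\xi_0^{2\ell+1}$ times a smooth function of $(\xi_0,z)$.

Suppose that $\rho=H(\xi)+O(q^{-\eta})$, with $\delta_1$ small and $q$ large. Using $q\xi'=\rho-\xi$ and $\xi_0^{-\ell-1}\le S^2$, we obtain
$$\frac{dS}{d\log q}=1+O(1/S),\qquad \frac{dz}{d\tau}=X(z)+\Delta(\tau,z)+O(q^{-\eta/2}),\qquad \rho=\xi_0\big((1,z)+O(1/S)\big).\tag{3.7}$$
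The function $\Delta$ comes from the Taylor remainder, so it does not depend on the initial law. Both $\Delta$ and $\partial_z\Delta$ are $O(1/S)=O(e^{-\tau/c})$.

**Proposition 3.2.** *Let $\nu=\mu_0$. Take $\delta_1$ small enough and then $J$ large enough. Then (3.4) and $|\xi|\le\delta_0/2$ hold for all $q$. There is an orbit $\zeta:[\tau_0,\infty)\to\mathbb R^k$ of $X$ with $\zeta(\tau_0)\in U$ such that, for large $q$,*
$$r\asymp q^{-\gamma},\qquad \rho_0\ge\frac1{6\log q},\qquad \frac{\rho_j}{\rho_0}=\zeta_j(c\log\log q)+o(1).\tag{3.8}$$

*Proof. Step 1: the starter.* All starter angles have the same increment $A(q)=\lambda(q)-\lambda(0)$. Integration against the Cauchy law gives $B=J/(1+e^{A/2})$. Define $T$ by $A(T)=2\log J$, so that $\log J\le T\le3\log J$. Then
$$B\ge\tfrac12e^{(T-q)/3}\quad(q\le T),\qquad B\le e^{-(q-T)/3}\quad(q\ge T).$$

By (3.1), $\rho=\xi^\circ+O(1/B)$ and $w=O(1/B)$, uniformly in $J$. Hence (3.4) holds on $(0,q_0]$ for large $J$. Since $|\rho|\le\varepsilon^{-2}$, we also get $\xi=\xi^\circ+O(T^{-1/2})$ up to time $T_+=T+\sqrt T$. Thus (3.6) holds at $T_+$, and $|z(T_+)-z^\circ|<\varrho/4$. For $q\ge T_+$ we have $Bq^\gamma\le q^{-\eta}$.

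*Step 2: the region (3.6) is never left.* Up to the first exit time, Proposition 3.1 gives (3.7). In particular $dS/d\log q\in[\frac12,2]$, so the bounds on $S$ persist. Since $q^{-\eta/2}\le1/S$, we have $dz/d\tau=X(z)+O(e^{-\tau/c})$.

Extend $X$ from the cube to an $L$-Lipschitz field on $\mathbb R^k$, and let $\tau_0$ be the value of $\tau$ at $T_+$. For $\bar\tau$ before the exit, let $\zeta^{\bar\tau}$ be the orbit that equals $z$ at time $\bar\tau$. Since $1/c>L+1$, the backward Grönwall inequality gives
$$|\zeta^{\bar\tau}(\tau)-z(\tau)|\le C\int_\tau^\infty e^{L(\tau'-\tau)}e^{-\tau'/c}\,d\tau'\le Ce^{-\tau/c},\qquad \tau_0\le\tau\le\bar\tau.\tag{3.9}$$
At $\tau_0$ this is at most $2C\delta_1^\ell<\varrho/4$. Hence $\zeta^{\bar\tau}(\tau_0)$ lies within $\varrho/2$ of $z^\circ$. By Assumption 1, $z(\bar\tau)\in[-1+\varrho,1-\varrho]^k$. So there is no exit.

*Step 3: the limit orbit.* A subsequential limit $\zeta$ of $\zeta^{\bar\tau}$ as $\bar\tau\to\infty$ starts in $U$ and satisfies (3.9) for all $\tau\ge\tau_0$. By (3.7), $S/\log q\to1$, so $\tau=c\log\log q+o(1)$. Now (3.8) follows from (3.5) and (3.7). ∎

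The expert is now fixed, and constants may depend on it.

### 3.4. Finitely many experts

Let $\nu$ be the empirical measure of $N$ independent uniform points, and let $Q$ be the largest value of $Z_*$ among them.

**Lemma 3.4.** *For each $\epsilon>0$ there is $\Lambda\ge\Lambda_0$ such that, for large $N$, the following hold with probability at least $1-\epsilon$: the law $\nu$ is $(Q,\Lambda)$-regular, $\Lambda^{-1}\le NQ^{-\gamma_*}\le\Lambda$, and $\mathcal W_1(\nu,\mu_0)\le N^{-1/(2d)}$.*

*Proof.* Apply Lemma 2.1 to the tail functions of $Z_i$, $Z_*$ and each $|\lambda|$. Its first two inequalities give (R2), (R3) and $N\asymp Q^{\gamma_*}$. For $R\le6Q$, the third bounds the relative error in $\nu(Z_i\ge R)$ by $C(NR^{-\gamma})^{-1/3}=O(R^{-\sigma/3})$. This gives (R1). The last claim follows from (2.2) and Markov's inequality. ∎

We call such samples *good*. For fixed $\Lambda$, all estimates below are uniform over good samples.

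**Proposition 3.3.** *For a good sample and large $N$, (3.4) and $|\xi|\le\delta_0$ hold on $(0,4Q]$. Moreover, (3.8) holds for large $q\le4Q$ with the same orbit $\zeta$, the error tending to zero as $\min(q,N)\to\infty$.*

*Proof.* Put $q_1=(\log N)^{1/3}$. In the mean-field flow, the range $q\le2q_1$ corresponds to $t=O(q_1^2)=o(\log N)$, and $r\ge1/\log N$ there. By (2.2), the residuals of the two flows differ by at most $N^{-1/(3d)}$ during this time. The residuals are also Lipschitz in $t$. It follows that $\rho$, $w$ and $\xi$, as functions of $q\le q_1$, differ from their mean-field values by at most $N^{-1/(4d)}$.

Hence Proposition 3.1 applies to $\nu$, and (3.6) holds at $q_1$. By (R3), $B=O(e^{-q/4})$. So (3.7) holds from $q_1$ until time $4Q$ or an earlier exit from (3.6). On this interval $S=(1+o(1))\log q$, and thus $\tau\le c\log\log N+O(1)$.

Write $z^N$ for the coordinate $z$ of the finite mixture. Both $z^N$ and the mean-field $z$ solve $dz/d\tau=X+\Delta$ up to errors $O(q_1^{-\eta/2})$, and $X+\Delta$ is $(L+1)$-Lipschitz in $z$. Grönwall's inequality gives
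$$|z^N(\tau)-z(\tau)|\le C(\log N)^{c(L+1)-\eta/6}\to0 .$$
Therefore there is no exit, and (3.8) follows from (3.5) and (3.7). ∎

**Lemma 3.5.** *For a good sample, the total variation of each $\chi_j$ of each particle over $q\ge4Q$ is $O(Q^{-\sigma})$.*

*Proof.* By (R3), every initial angle satisfies $|\lambda|\le2\log(\Lambda N)\le Q^\sigma$. At $q=4Q$, Lemmas 3.2 and 3.3 therefore give $1-s_*\le e^{-Q^\sigma}$ and $u_j=O(Q^{-\sigma})$ for every particle. On the other hand, (3.3) gives $(u_j^{1-m})'\le6m^2$ up to that time, so $u_j\ge Q^{-C}$. Hence $\langle f_*\rangle<0$ at $4Q$.

Suppose that $\langle f_*\rangle$ vanishes at a first later time. Until then $w\le0$, so every $u_j$ decreases. At that time
$$\langle h(s_*)\rangle=\sum_j\langle u_j^m\rangle=O(Q^{-\gamma_*-\sigma})=o(1/N).$$
Thus $h(s_*)=o(1)$ for every particle, and all fuse angles have $v\ge1/2$. Since $w=0$, (3.2) gives $h(s_*)'\le-\kappa h(s_*)$, with $\kappa>0$ depending only on $p$. Likewise (3.3) gives $(u_j^m)'\ge-5m(m+1)u_j^{2m}$. Therefore
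$$\langle f_*\rangle'\le-(\kappa-o(1))\sum_j\langle u_j^m\rangle<0,$$
which is impossible at a first zero reached from below.

So $w<0$ for all $q\ge4Q$. By (3.3), $|\chi_j'|\le2u_j^{m+1}\le-u_j'$, and the claim follows by integration. ∎

### 3.5. The main theorem

**Theorem 3.1.** *Let Assumption 1 hold and let $p\ge4$. There are a trigonometric expert, $k+3$ training examples with arbitrarily prescribed labels in $(-1,1)$, test inputs $x_1^*,\dots,x_k^*$, an orbit $\zeta$ of $X$ starting in $U$, and constants $c>0,c_1,c_2$ such that, under uniform initialization:*

- (I) $\mathcal L(\mu_t)=O\big(t^{-1+1/(p-2)}\big)$, *and* $N\mathcal L(\Theta^N_\infty)\to0$ *in probability;*
- (II) $F(\mu_t,x_j^*)-\zeta_j(c\log\log t+c_1)\to0$ *as $t\to\infty$;*
- (III) $F(\Theta_\infty^N,x_j^*)-\zeta_j(c\log\log N+c_2)\to0$ *in probability as $N\to\infty$.*

*If $X$, $z^\circ$, $\varrho$ and the labels are rational, then the expert has rational coefficients and can be computed from them.*

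*Proof. The loss.* Since $\dot q=r\asymp q^{-\gamma}$, we have $q\asymp t^{1/(1+\gamma)}$. By (3.4), $\mathcal L=O(r^2)$, and $2\gamma/(1+\gamma)=1-1/(p-2)$. For a good sample, the final loss is at most its value at $4Q$, which is $O(Q^{-2\gamma})=o(1/N)$. This proves (I).

*The dials.* We treat $\mu_0$, for which $Q=\infty$, together with good samples. By Propositions 3.1–3.3, there are constants $q_2$ and $\kappa>0$ such that
$$w\ge\kappa q^{-\sigma}\ \text{ on }[q_2,Q/2],\qquad \rho_0\ge\frac1{6\log q}\ \text{ and }\ \Big|\frac{\rho_j}{\rho_0}\Big|\le1-\frac\varrho2\ \text{ on }[q_2,4Q].$$

Fix $R$, and consider a particle whose two angles in the $j$-th dial satisfy $|\lambda(0)|\le R$. The other particles have total mass at most $2\Lambda e^{-R/2}$. At time $q_2$, both $u$ and $1-\chi^2$ are bounded below in terms of $R$.

By (3.3), $\chi$ moves towards $\rho_j/\rho_0$, so $1-\chi^2$ stays bounded below up to time $4Q$. On $[q_2,Q/2]$, $u$ increases whenever $u\le\kappa q^{-\sigma}/10$. Hence $u(q)\ge\min\big(u(q_2),\kappa q^{-\sigma}/10\big)$ on that interval. We conclude that
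$$\chi'=-K(q)\,(\chi-\rho_j/\rho_0),$$
where $K\ge0$ on $[q_2,4Q]$, and $K(q)\ge\kappa_R\,q^{\sigma-1}/\log q$ on $[q_2,Q/2]$ for some $\kappa_R>0$.

For $q\le Q/2$, the integral of $K$ over $[q/2,q]$ diverges as $q\to\infty$. So, throughout $[q,8q]$, $\chi$ is within $o(1)$ of a weighted average of values of $\rho_j/\rho_0$ on $[q/2,8q]$. By (3.8), all these values equal $\zeta_j(c\log\log q)+o(1)$. Letting $R\to\infty$, we obtain
$$\langle\chi_j\rangle=\zeta_j(c\log\log q)+o(1)\quad\text{throughout }[q,8q].$$

For $\mu_0$, this is (II) with $c_1=-c\log(1+\gamma)$. For a good sample, take $q=Q/2$ and apply Lemma 3.5. Since $\log Q=\gamma_*^{-1}\log N+O(1)$, and $\epsilon$ in Lemma 3.4 is arbitrary, we get (III) with $c_2=-c\log\gamma_*$.

*Computability.* Lemma 3.1 requires solving a rational linear system. The constants in Lemmas 3.2 and 3.3, in Proposition 3.1 and in Steps 1 and 2 of Proposition 3.2 come from bounds on explicit functions, and can be computed. Hence admissible values of $\delta_1$ and $J$ can be computed. The rest of the proof imposes no further condition on the expert. ∎

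## 4. Undecidability of the trained prediction

Theorem 3.1 locates the initial point of $\zeta$ only within a ball. We therefore need a polynomial system that solves an undecidable problem from every point of a ball. The notation of the next proof is independent of Section 3.

**Lemma 4.1.** *From $P\in\mathbb Z[n_1,\dots,n_M]$ one can compute rational data $X,z^\circ,\varrho$ satisfying Assumption 1, with $k$ depending only on $M$, and with the following property. Along every orbit starting in $U$, the first coordinate tends to $1/2$ if $P$ has an integer zero, and to $-1/2$ otherwise.*

*Proof. Step 1: a test function.* Let $\hat P(\phi_0,\dots,\phi_M)$ be the homogenization of $P$, and put $R(\phi)=\hat P(\phi)^2+(\phi_0-6)^2$. On the lattice $2\pi\mathbb Z^{M+1}$ we have $R<1/10$ at the points $2\pi(1,n)$ with $P(n)=0$, and $R\ge1$ at all other points.

Choose a rational polynomial $W\ge1$ such that $W(\phi)\ge4|\nabla R(\phi')|^2$ whenever $|\phi-\phi'|_\infty\le\pi$. Put
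$$\mathcal T_0(\phi)=R(\phi)+W(\phi)\sum_{j=0}^M|1-e^{i\phi_j}|^2 .$$
Suppose that $P$ has no integer zero, and let $x$ be $\sqrt{W(\phi)}$ times the distance from $\phi$ to the lattice. Then $\mathcal T_0(\phi)\ge1-x/2+x^2/4\ge3/4$.

*Step 2: a rational system.* Let $\omega_0^2,\dots,\omega_M^2$ be distinct primes. The variables are $o,t,K,a_j,b_j\in\mathbb R$ and $w_j\in\mathbb C$. Define
$$\psi_j=\frac{a_jb_j}{b_j^2+1/t},\qquad\phi_j=\psi_j^3,\qquad \mathcal T=R(\phi)+W(\phi)\sum_j|1-w_j|^2,$$
and consider the system
$$
\begin{gathered}
\dot t=1,\qquad\dot K=K,\qquad\dot a_j=b_j,\qquad\dot b_j=-\omega_j^2a_j,\\
\dot w_j=i\dot\phi_jw_j+\kappa_j(1-w_j),\qquad \kappa_j=\frac K{1+K^4\phi_j^2},\\
\dot o=\big(\tfrac12-o\big)\,\Pi-\frac{\frac12+o}t,\qquad \Pi=\frac t{1+t^4(\mathcal T-\frac14)^4}.
\end{gathered}
$$
Start anywhere within distance $1/4$ of $(o,t,K,a_j,b_j,w_j)=(0,2,1,0,1,1)$. The solution is global, $|o|\le1/2$ and $K\asymp e^t$. Both $\psi_j$ and $\dot\psi_j$ grow at most polynomially.

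The term with $\kappa_j$ erases the initial error in $w_j$. Indeed, $e_j=|w_j-e^{i\phi_j}|$ satisfies
$$\dot e_j\le-\kappa_je_j+\kappa_j|\phi_j|\le-\kappa_je_j+\frac1{2K},$$
so it is bounded. After a late zero $t_0$ of $a_j$, we have $|\phi_j|\le K^{-2}$, and hence $\kappa_j\ge K/2$, for a time $e^{-3t_0/4}$. The integral of $\kappa_j$ over this time is at least a constant times $e^{t_0/4}$, so afterwards $e_j=O(e^{-t_0})$. The zeros of $a_j$ have bounded gaps. Therefore $e_j=O(e^{-t})$ and $\mathcal T=\mathcal T_0(\phi)+O(e^{-t/2})$.

*Step 3: the limit of $o$.* If $P$ has no integer zero, then eventually $\mathcal T\ge1/2$ and $\Pi=O(t^{-3})$. Thus $t(\frac12+o)$ is bounded, and $o\to-1/2$.

Now let $P(n)=0$. Write $(a_j,b_j)=A_j(\sin\vartheta_j,\omega_j\cos\vartheta_j)$. The $\omega_j$ are rationally independent, so $\vartheta$ follows a minimal linear flow on a torus. Away from the set where some $\cos\vartheta_j$ vanishes, $\phi_j$ approaches $(\tan\vartheta_j/\omega_j)^3$, together with its derivative.

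Consider the orbit segment that starts where this limiting vector equals $2\pi(1,n)$ and ends when one of its coordinates has first increased by $1$. Along the segment, $\mathcal T_0$ passes from below $1/10$ to above $1/2$. By minimality, $\vartheta$ passes arbitrarily close to the whole segment with bounded gaps.

During each late passage, $\mathcal T_0(\phi)$ is uniformly Lipschitz in time and crosses $1/4$. Hence $|\mathcal T-\frac14|\le1/t$ for a time of order at least $1/t$. Each passage therefore contributes at least a fixed positive amount to $\int\Pi$. Since
$$\frac d{dt}\big(\tfrac12-o\big)=-\Pi\,\big(\tfrac12-o\big)+O(1/t),$$
we get $o\to1/2$.

*Step 4: a bounded polynomial system.* Let $Y$ collect the real variables other than $o$. The system has the form $(\dot o,\dot Y)=\mathcal N(o,Y)/\mathcal D(Y)$, where $\mathcal N$ and $\mathcal D$ are polynomials with rational coefficients and $\mathcal D>0$ for $t>0$.

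Introduce $V=(V_0,\tilde V)$ with $Y=\tilde V/V_0$. For a large integer $E$, the map $(\Phi_o,\Phi_Y)=V_0^E\mathcal N(o,\tilde V/V_0)$ is polynomial. Put $\Psi=(0,V_0\Phi_Y)$, and let $X$ be the field
$$\dot o=|V|^2\Phi_o,\qquad \dot V=|V|^2\Psi-(V\cdot\Psi)V .$$
It preserves $|V|$ and the sign of $V_0$. For $V_0>0$, the pair $(o,Y)$ solves the system of Step 2 at speed $|V|^2V_0^E\mathcal D(Y)$. This speed is bounded below on each finite piece of the orbit, so the whole orbit is traversed.

Finally, take for $U$ a rational ball of radius at most $1/2$ on which $V_0>0$, $|V|\le1/2$, and $(o,Y)$ lies in the ball of Step 2. ∎

**Theorem 4.1.** *There is an algorithm that maps a Turing machine to a trigonometric expert with rational coefficients, a training set of size independent of the machine, and a test input $x^*$, such that $\mathcal L(\mu_t)\to0$ and*
$$\lim_{t\to\infty}F(\mu_t,x^*)=\lim_{N\to\infty}F(\Theta_\infty^N,x^*)=\begin{cases}+1/2&\text{if the machine halts,}\\-1/2&\text{otherwise.}\end{cases}$$
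*The second limit is in probability. In particular, the sign of the trained prediction is undecidable.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [5] and the four-square theorem, there is an integer polynomial $P(e,n_1,\dots,n_M)$ such that the machine with index $e$ halts if and only if $P(e,\cdot)$ has an integer zero. Apply Lemma 4.1 to $P(e,\cdot)$, then apply Theorem 3.1 with zero labels, and take $x^*=x_1^*$. ∎

By (2.2) and numerical integration, $F(\mu_t,x^*)$ is computable for each rational $t$. Hence no computable function of the expert and the data bounds the time after which its sign is final.

## 5. Realization by quantum circuits

The quantum experts of [15] have the form
$$f(\theta,x)=\langle0|U^\dagger(\theta,x)\,\mathcal O\,U(\theta,x)|0\rangle,\qquad U(\theta,x)=V_d(x)e^{-i\theta_d\mathcal G_d/2}\cdots V_1(x)e^{-i\theta_1\mathcal G_1/2}V_0(x).\tag{5.1}$$

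**Theorem 5.1.** *The experts of Theorems 3.1 and 4.1 can be taken of the form (5.1), where $\mathcal O$ is the Pauli operator $Z$ on one qubit, and each $\mathcal G_i$ is a sum of Pauli operators $Y$ on $M$ distinct qubits, for some $M$.*

*Proof.* Let $M$ bound the degree of the expert in each $\cos\theta_i$. Assign $M$ qubits to each parameter and put $\mathcal G_i=\sum_{l\le M}Y_{il}$. After the rotations, the expectation of $\prod_i\prod_{l\le n_i}Z_{il}$ is $\prod_i\cos^{n_i}\theta_i$. So $f(\cdot,x)$ is the expectation of a diagonal observable $O_x$.

For test inputs, $O_x$ is a single $Z$. For training inputs, $\|O_x\|\le1$ if the factor $\iota$ of Section 3.1 is small enough. Add one qubit, and let $V_d(x)=\exp(-\frac i2\arccos(O_x)\otimes Y)$. Let all other $V_j$ be the identity. Measuring $Z$ on the added qubit gives the expectation of $O_x$. ∎

Ref. [15] normalizes the generators by $\|\mathcal G_i\|\le1$. Our circuits satisfy this in the variables $M\theta_i$, in which the period is $2\pi M$ and time is rescaled by $M^2$. Requiring both unit norm and period $2\pi$ would restrict the expert to degree one in each angle. Our proof does not cover that subclass.

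## 6. Conclusions

The mean-field regime has no general counterpart of the kernel formula of the lazy regime. While the loss tends to zero, the predictions can follow any polynomial dynamics satisfying Assumption 1, both in the training time and in the number of experts, and their limit is not computable. The experts in our examples are easy to evaluate classically, so the undecidability comes from the training itself. The examples rely on degenerate critical points and evolve extremely slowly, and we make no claim about typical circuits.

Some questions remain open:

- Do Theorems 3.1 and 4.1 hold when each parameter enters a single Pauli rotation?
- What is the smallest number of training examples for which the trained prediction is undecidable?
- Can every polynomial dynamics be realized exactly in time $\log t$ instead of $\log\log t$?
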